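# Stochastic Sharpness-Aware Minimization Pays a Dimension-Dependent Price for Reusing Its Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) evaluates its descent gradient after a normalized ascent step of fixed length $\rho$. For $\beta$-smooth, $\mu$-strongly convex objectives with gradient variance $\sigma^2$, Si and Yun bounded the error floor of stochastic SAM by $2\beta^2\rho^2/\mu$. They left open the dependence on $\beta$ and $\mu$, and whether any floor exists when the two steps use independent samples ($n$-SAM) instead of one shared sample ($m$-SAM). We determine both floors up to absolute constants, for all $\beta,\mu,\rho,\sigma$ and every dimension $d\ge2$. With $\kappa=\beta/\mu$, the floor of $n$-SAM is
$$\Phi=\min\{\beta\rho^2,\ \sqrt\kappa\,\rho\sigma,\ \kappa\sigma^2/\mu\},$$
and the same holds for $m$-SAM with convex components. With general smooth components, the floor of $m$-SAM can be $\kappa$ times larger, and its exponent in $\sigma$ depends on the dimension. For $\mu\rho\le\sigma\le\beta\rho$, it is of order $\frac{\beta^2\rho^2}{\mu}\big(\frac{\sigma}{\beta\rho}\big)^{1+1/d}$. Each lower bound is attained by one instance that does not depend on the step size schedule.

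## 1 Introduction

SAM [1] takes a descent step using the gradient at a nearby point of higher loss. In practice, this point is found by a normalized stochastic ascent step of constant length. The resulting update is biased, and decreasing the step size does not remove the bias.

Si and Yun [2] studied this version of SAM. On smooth strongly convex functions, they proved that deterministic SAM reaches the optimum, whereas their guarantee for stochastic SAM contains an additive term $2\beta^2\rho^2/\mu$. Their example with $\kappa=5$ and $\sigma>\beta\rho$ shows that the factor $\rho^2$ is necessary for $m$-SAM. They proposed two further problems: tightening the dependence on $\beta$ and $\mu$, and finding a non-convergence example for $n$-SAM.

Their results also raise a third question. The additive term is absent when $\sigma=0$, yet it has the same size for every $\sigma>0$. How does the true floor depend on the noise? We answer all three questions for the strongly convex error floor.

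**Table 1.** Worst-case error floors for $d\ge2$, with $s=\sigma/(\beta\rho)$. The last column is tight up to absolute constants.

| Optimizer | Upper bound in [2] | Lower bound in [2] | This paper |
|---|---|---|---|
| $n$-SAM | $2\kappa\beta\rho^2$ | none | $\beta\rho^2\min\{1,\sqrt\kappa s,\kappa^2s^2\}=\Phi$ |
| $m$-SAM, convex components | $2\kappa\beta\rho^2$ | none | $\Phi$ |
| $m$-SAM, smooth components | $2\kappa\beta\rho^2$ | $\Omega(\beta\rho^2)$ for $\kappa=5$, $s>1$ | $\Phi+\kappa\beta\rho^2\min\{1,s^{1+\frac1d},(\kappa s)^{2+\frac4{d-1}}\}$ |

### 1.1 Summary of Our Contributions

- We show that $n$-SAM fails to converge, even when it starts at the minimizer, and we prove a matching upper bound (Theorems 3.1 and 3.2). The main example is a regularized squared hinge loss in two variables with Gaussian noise.
- We determine the extra error caused by reusing the sample, in every dimension $d\ge2$ (Theorems 3.3 and 3.4). In our example the objective is an isotropic quadratic, yet $m$-SAM converges linearly to a wrong point along every sample sequence. In particular, the term $\beta^2\rho^2/\mu$ of [2] is optimal for $m$-SAM when $\sigma\ge\beta\rho$, but is always loose by a factor $\Omega(\kappa)$ for $n$-SAM.
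- For convex objectives, we show that the function value floor of $n$-SAM is $\Theta(\beta\rho^2)$ for every $\sigma>0$. The dimension-free squared gradient floor of $m$-SAM is $\Theta(\beta\rho\min\{\beta\rho,\sigma\})$ (Theorem 4.1).

### 1.2 Related Works: Error Floors of SAM

The closest work is [2], whose assumptions and virtual loss viewpoint we adopt. Its one-dimensional examples trap $m$-SAM with a locally concave component. They include a low-noise variant with $\mu=\sigma/(5\rho)$ and error $\Omega(\rho\sigma)$. At those parameters, we show that the true floor is $\Theta(\kappa\rho\sigma)$ in high dimension.

The distinction between $n$-SAM and $m$-SAM comes from Andriushchenko and Flammarion [3]. Oikonomou and Loizou [4] treat Polyak–Łojasiewicz objectives under weaker noise assumptions, but their neighborhood for normalized SAM does not vanish with the noise. Arata [5] proves a noise-dependent one-step bound for independent batches, assuming bounded third derivatives. Its bias term is $O(\eta\beta\rho\sigma)$, which corresponds to a floor of order $\kappa\rho\sigma$. Under strong convexity, we improve this by a factor of order at least $\sqrt\kappa$.

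For deterministic SAM, Khanh et al. [6] prove convergence results for convex functions with diminishing steps, and Adly and Le [7] identify nonconvex stationarity floors. Park et al. [8] study nonstationary points where the perturbed gradient vanishes, and show that full-batch SAM has none on convex objectives. Theorem 3.4 produces such a point for all samples simultaneously, on a strongly convex objective.

Several of our tools are borrowed. Lemma A.2(1) is a form of the inexact-oracle inequality for gradients at shifted points [9], and it is the source of the term $\beta\rho^2$. Our example for bounded $\kappa$ uses skewed noise, as counterexamples for sign-based SGD do [10]. Nets and disjoint bumps are standard in nonparametric statistics [11].

### 1.3 Notation

Norms are Euclidean and $[t]_+=\max\{t,0\}$. We write $x^*$ for a minimizer, $F=f-f(x^*)$, and $\Delta=F(x_0)$. The symbols $O,\Omega,\Theta$ hide only absolute constants, which we do not optimize. Throughout, $d\ge2$, $\rho,\sigma>0$, and
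$$\kappa=\frac\beta\mu,\qquad s=\frac{\sigma}{\beta\rho},\qquad q=\frac{d-1}{d+1}\in[\tfrac13,1),\qquad \Gamma^2=\beta^2\rho^2+\sigma^2 .$$
The two quantities in our bounds are
$$\Phi=\min\Big\{\beta\rho^2,\sqrt\kappa\rho\sigma,\frac{\kappa\sigma^2}\mu\Big\},\qquad \Psi_d=\frac{\beta^2\rho^2}{\mu}\min\big\{1,\ s^{2/(1+q)},\ (\kappa s)^{2/q}\big\}.$$
Note that $2/(1+q)=1+1/d$ and $2/q=2+4/(d-1)$.

## 2 Stochastic SAM: Preliminaries and Intuitions

### 2.1 $n$-SAM and $m$-SAM

Let $f(x)=\mathbb E\,l(x;\xi)$ on $\mathbb R^d$. We assume that, for every fixed $x$,
$$\mathbb E\nabla l(x;\xi)=\nabla f(x),\qquad \mathbb E\|\nabla l(x;\xi)-\nabla f(x)\|^2\le\sigma^2 .$$
Stochastic SAM draws fresh samples at each iteration and sets
$$u_t=\frac{\nabla l(x_t;\xi_t)}{\|\nabla l(x_t;\xi_t)\|},\qquad y_t=x_t+\rho u_t,\qquad x_{t+1}=x_t-\eta_t\nabla l(y_t;\tilde\xi_t),$$
with $0/0=0$. In $n$-SAM, $\tilde\xi_t$ is an independent copy of $\xi_t$. In $m$-SAM, $\tilde\xi_t=\xi_t$.

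### 2.2 Function Classes and Error Floors

Except in Section 4, $f$ is $\beta$-smooth and $\mu$-strongly convex, with $0<\mu\le\beta$. We consider three settings.

- **S1:** $n$-SAM.
- **S2:** $m$-SAM, where each $l(\cdot;\xi)$ is $\beta$-smooth and convex.
- **S3:** $m$-SAM, where each $l(\cdot;\xi)$ is $\beta$-smooth.

S1 and S3 are the two settings of Theorem 4.1 in [2].

**Definition 2.1 (Error floor).** For $i=1,2,3$, let
$$\mathcal F_i=\sup_{l,\,x_0}\ \inf_{(\eta_t)}\ \liminf_{T\to\infty}\frac{\sum_{t<T}\eta_t\,\mathbb EF(x_t)}{\sum_{t<T}\eta_t}.$$
The supremum is over instances of S$i$ with parameters $\beta,\mu,\rho,\sigma,d$ and over initial points. The infimum is over deterministic schedules with $0<\eta_t\le1/\beta$ and $\sum_t\eta_t=\infty$.

The schedule may be tuned to the instance, so a lower bound requires one instance that defeats all schedules.

### 2.3 Two Sources of Bias in the Virtual Gradient

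Fix the current point $x$, drop time indices, and define the *mean virtual gradient* $G(x)=\mathbb E\nabla l(y;\tilde\xi)$. The following heuristic explains our formulas. The proofs do not rely on it.

Suppose that $x$ lies at distance $r$ from $x^*$ along a direction of curvature $\mu$. Noise tilts the ascent direction by an angle $\theta\approx\min\{1,\sigma/(\mu r)\}$, which moves $y$ sideways by $\rho\theta$. A mixed second derivative of size $K\mu$ turns this displacement into an outward force $K\mu\rho\theta$. The restoring force is about $\mu(r+\rho)$. Balancing the two gives
$$\mu r^2\approx\min\{K^2\mu\rho^2,\ K\rho\sigma,\ K^2\sigma^2/\mu\}.$$

The first source of bias is the curvature of a convex function. Convexity limits the mixed derivative to $\sqrt{\beta\mu}$, so $K=\sqrt\kappa$, which gives $\Phi$.

The second source is sample reuse. A nonconvex component can have mixed derivative $\beta$, which suggests $K=\kappa$. To keep the variance small, each component should deviate from $f$ mainly near its own perturbed point, and these neighborhoods should be disjoint. The number of neighborhoods that fit on the perturbation sphere depends on $d$.

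## 3 Convergence Analysis for Smooth and Strongly Convex Functions

### 3.1 Independent Samples or Convex Components

We begin with the upper bound.

**Theorem 3.1.** In S1 or S2, use a constant step size $\eta\le\frac1{132\kappa\beta}$. For every $T\ge\frac1{\eta\mu}$,
$$\frac1T\sum_{t=T}^{2T-1}\mathbb EF(x_t)+\mu\,\mathbb E\|x_T-x^*\|^2=O\big(e^{-\eta\mu T/12}\Delta+\eta\kappa\Gamma^2+\Phi\big).$$

For large $T$, the choice $\eta=\frac{12\log T}{\mu T}$ makes the first two terms decay as $\log T/T$. The proof is in Appendix A.2. Its Lyapunov function combines the distance to a sublevel set with a truncated function value. The curvature term that can increase the first of these also decreases the second, and we choose the weights so that it cancels.

The next theorem shows that all three regimes of $\Phi$ are necessary.

**Theorem 3.2.** Let $r=\frac1{2000}\sqrt{\Phi/\mu}$. There is an instance whose components are $f$ plus linear functions with the following property. Run $n$-SAM or $m$-SAM from $x_0=x^*$ with any deterministic step sizes in $(0,1/\beta]$, and put $R=\max\{\|x_0-x^*\|,(\beta\rho+\sigma)/\mu\}$.

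1. For every finite interval $I$ of iterations, with $S=\sum_{t\in I}\eta_t$,
$$\frac1S\sum_{t\in I}\eta_t\,\mathbb EF(x_t)\ge\frac{\mu r^2}6\Big(1-\frac{2R}{\mu rS}\Big).$$
2. Suppose that $\eta_t\to0$ and $\sum_t\eta_t=\infty$, or that a constant step size $\eta(T)\to0$ with $T\eta(T)\to\infty$ is used for horizon $T$. Then
$$\liminf_{T\to\infty}\mathbb EF(x_T)\ge\liminf_{T\to\infty}\frac\mu2\mathbb E\|x_T-x^*\|^2\ge\frac{\mu r^2}2 .$$
The same holds for the average $\frac1T\sum_{t<T}x_t$.

If $\kappa\ge56^2$, then $f$ does not depend on $\rho$ or $\sigma$, the noise may be Gaussian or a symmetric two-point variable, and for $d=2$ the initial point may be arbitrary.

For $\kappa\ge56^2$, the example is
$$f(z,w)=\frac\mu2\Big(z^2+w^2+[Kw-z]_+^2+[-Kw-z]_+^2\Big),\qquad l=f+\xi w,\qquad K=\frac{\sqrt\kappa}2. \tag{1}$$
The hinge terms form a narrow wedge whose tip is the minimizer. The noisy ascent step crosses one of its two walls, and either wall pushes the iterate toward larger $z$. The two signs of the noise therefore reinforce each other. The full proof is in Appendix B.1.

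**Remark: batch size.** Averaging $B$ Gaussian samples replaces $\sigma$ by $\sigma/\sqrt B$. On the single problem (1), the floor is therefore of constant order until $B\approx\kappa s^2$. It then decays as $B^{-1/2}$ until $B\approx\kappa^3s^2$, and as $B^{-1}$ afterwards.

### 3.2 Reused Samples with Nonconvex Components

In S3, the perturbed point depends on the sample used for descent. This adds exactly one term to the floor.

**Theorem 3.3.** In S3, Theorem 3.1 holds with $\Phi$ replaced by $\Phi+\Psi_d$.

The proof, in Appendix A.2, bounds the gradient error at the random point $y$ using nets on the perturbation sphere. The resulting dimension-dependent exponents are sharp.

**Theorem 3.4.** There is an absolute constant $C$ such that the following holds whenever $\Psi_d\ge C\Phi$. There is a finite-sum instance of S3 with $f(x)=\frac\mu2\|x\|^2$, and a point $\bar x$ with $F(\bar x)=\Omega(\Psi_d)$, such that:

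1. At $\bar x$, the descent gradient of $m$-SAM is zero for every sample. Thus $\bar x$ is fixed under every step size rule.
2. There are a ball $U$ centered at $\bar x$ and a number $\bar\eta>0$ such that, for $x_0\in U$, step sizes $\eta_t\in(0,\bar\eta]$, and every sample sequence,
$$\|x_T-\bar x\|\le\|x_0-\bar x\|\prod_{t<T}(1-\eta_t\mu).$$

In the construction, small linear terms send different samples to well-separated perturbed points. A bump in each component cancels its gradient at its own perturbed point. At most one bump is active at any fixed point, so the variance stays small. Nevertheless, near $\bar x$, the algorithm lands on a bump at every step. Details are in Appendix B.2.

**Corollary 3.5.** For all parameters and all $d\ge2$,
$$\mathcal F_1=\Theta(\Phi),\qquad\mathcal F_2=\Theta(\Phi),\qquad\mathcal F_3=\Theta(\Phi+\Psi_d).$$

*Proof.* For the upper bounds, sum inequality (5) of Appendix A.2 over $t<T$, let $T\to\infty$, and then let $\eta\to0$. Theorem 3.2(1) gives $\Omega(\Phi)$ in all three settings. This also gives $\mathcal F_3=\Omega(\Psi_d)$ when $\Psi_d<C\Phi$. Theorem 3.4(1) covers the remaining case. ∎

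As $d$ grows, $\Psi_d$ increases to
$$\Psi_\infty=\min\{\kappa\beta\rho^2,\ \kappa\rho\sigma,\ \kappa^2\sigma^2/\mu\},$$
and $\Psi_d\ge e^{-4}\Psi_\infty$ once $d\ge2+[\log(1/s)]_+$. Since $\sqrt\kappa\,\Phi\le\Psi_\infty\le\kappa\Phi$, sample reuse in high dimension costs a factor between $\sqrt\kappa$ and $\kappa$ at every noise level.

**Remark: variance at the perturbed point.** The proof of Lemma C.3 in [2] uses the bound $\mathbb E\|\nabla l(y;\tilde\xi)-\nabla f(y)\|^2\le\sigma^2$. This is valid for $n$-SAM, but our example shows that it can fail by an unbounded factor for $m$-SAM. Our proofs do not use it for $m$-SAM.

## 4 Convergence Analysis for Smooth and Convex Functions

We now assume only that $f$ is convex and $\beta$-smooth and has a minimizer. Floors are defined as in Definition 2.1, using either $F$ or $\|\nabla f\|^2$.

**Theorem 4.1.** Let $\eta\le\frac1{6\beta}$ be constant.

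1. In S1 and S2,
$$\frac1T\sum_{t<T}\mathbb EF(x_t)\le\frac{\|x_0-x^*\|^2}{\eta T}+3\eta\Gamma^2+2\beta\rho^2 .$$
The function value floor is $\Theta(\beta\rho^2)$ for every $\sigma>0$.
2. In all three settings,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4\Delta}{\eta T}+6\eta\beta\Gamma^2+8\beta\rho\min\{\beta\rho,\sigma\}.$$
In S3 with $d\ge2+[\log(1/s)]_+$, the squared gradient floor is $\Theta(\beta\rho\min\{\beta\rho,\sigma\})$. In S1 and S2, it is $\Omega(\beta^2\rho^2\min\{1,s\}^{4/3})$.

The upper bounds follow from standard arguments (Appendix A.3), and the lower bounds follow from our examples (Appendix B.3). Part 1 shows that the unbounded suboptimality in Theorem 4.4 of [2] requires both sample reuse and nonconvex components. Part 2 gives the best dimension-free replacement for the term $4\beta^2\rho^2$ in their Theorem 4.3.

## 5 Conclusions

We determined the error floors of stochastic SAM on smooth strongly convex functions in all five parameters. Independent samples reduce the worst-case floor but do not remove it. Reusing a sample has no extra worst-case cost for convex components, and has a dimension-dependent cost otherwise.

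Our function value upper bounds concern time averages, and hence averaged iterates. For the last iterate, the matching bounds are in squared distance. We have not optimized the transient terms. For convex objectives with $s<1$, the squared gradient floor of $n$-SAM remains between $\beta^2\rho^2s^{4/3}$ and $\beta^2\rho^2s$.

## A Proofs for Convergence of Stochastic SAM

We use the following standard facts [12]. A convex $\beta$-smooth function $h$ satisfies
$$\|\nabla h(y)-\nabla h(x)\|^2\le\beta\langle\nabla h(y)-\nabla h(x),y-x\rangle .$$
Our objective satisfies $2\mu F\le\|\nabla f\|^2\le2\beta F$ and $F(x)\ge\frac\mu2\|x-x^*\|^2$. For $\eta\le1/\beta$, the map $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta\mu)$-Lipschitz.

### A.1 Important Lemmas

In this subsection $x$ is fixed and $b=\|\nabla f(x)\|$. Statements involving $e=\nabla f(x)/b$ or division by $b$ assume $b>0$.

**Lemma A.1.** In all three settings,
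$$\mathbb E\|u-e\|^2\le\frac{4\sigma^2}{b^2},\qquad\mathbb E\|\nabla l(y;\tilde\xi)\|^2\le3(b^2+\Gamma^2).$$

*Proof.* The first bound is standard; see, for example, [5]. Let $g=\nabla l(x;\xi)$. If $g\ne0$, then
$$\|u-e\|\le\|u-g/b\|+\|g/b-e\|\le2\|g-\nabla f(x)\|/b .$$
The resulting inequality also holds if $g=0$. Square it and take expectations.

For the second bound, write $\nabla l(y;\tilde\xi)$ as $\nabla f(x)$ plus two differences. Use the intermediate term $\nabla f(y)$ for $n$-SAM and $\nabla l(x;\xi)$ for $m$-SAM. In each case, one difference has norm at most $\beta\rho$ and the other has second moment at most $\sigma^2$. ∎

To treat the settings together, let $h=l(\cdot;\xi)$ in S2, and let $h=f$ in S1 and S3. Then $h$ is convex and $\beta$-smooth, and $\mathbb Eh=f$. Define
$$\bar G=\mathbb E\nabla h(y),\qquad\varepsilon=G(x)-\bar G,\qquad A=\mathbb E\langle\nabla h(y)-\nabla h(x),y-x\rangle\in[0,\beta\rho^2].$$
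In S1 and S2 we have $\varepsilon=0$.

**Lemma A.2.** The following hold.

1. $\langle\bar G,x-p\rangle\ge f(x)-f(p)-A$ for every $p$.
2. $\langle\bar G,e\rangle\ge b+\frac A{2\rho}-\frac{2\beta\rho\sigma^2}{b^2}$.
3. $A\ge\frac{\mu\rho^2}4-\frac{2\beta\rho^2\sigma^2}{b^2}$.

*Proof.* Put $v=\nabla h(y)-\nabla h(x)$ and $a=\langle v,y-x\rangle$. Add the inequalities
$$h(p)\ge h(y)+\langle\nabla h(y),p-y\rangle,\qquad h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle .$$
This gives $\langle\nabla h(y),x-p\rangle\ge h(x)-h(p)-a$. Taking expectations proves part 1.

Since $\|v\|^2\le\beta a$, Young's inequality gives
$$\rho|\langle v,e-u\rangle|\le\frac a2+\frac{\beta\rho^2}2\|e-u\|^2. \tag{2}$$
Hence $\rho\langle v,e\rangle\ge\frac a2-\frac{\beta\rho^2}2\|e-u\|^2$. Part 2 follows from $\mathbb Ev=\bar G-\nabla f(x)$ and Lemma A.1.

For part 3, let $D(p)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle$. Convexity gives $D(y)\le a$. By smoothness and (2),
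$$D(x+\rho e)\le D(y)+\rho\langle v,e-u\rangle+\frac{\beta\rho^2}2\|e-u\|^2\le2a+\beta\rho^2\|e-u\|^2 .$$
The expectation of the left side is at least $\mu\rho^2/2$ by strong convexity of $f$. Lemma A.1 now gives part 3. ∎

**Lemma A.3 (Bias from sample reuse).** In S3,
$$\|\varepsilon\|\le\min\big\{2\beta\rho,\ \sigma+72\,\sigma(\beta\rho/b)^q\big\}.$$

*Proof.* Define the random field $Z(v)=\nabla l(x+\rho v;\xi)-\nabla f(x+\rho v)$. It is $\Lambda$-Lipschitz with $\Lambda=2\beta\rho$. For fixed $v$, we have $\mathbb EZ(v)=0$ and $\mathbb E\|Z(v)\|^2\le\sigma^2$. Since $\varepsilon=\mathbb EZ(u)=\mathbb E[Z(u)-Z(0)]$, the first bound follows.

For the second bound, set
$$\theta=\frac{2\sigma}b,\qquad\gamma=5\Big(\frac\sigma{\Lambda\theta}\Big)^{2/(d+1)},\qquad W=\sigma\Big(\frac{\Lambda\theta}\sigma\Big)^q\le4\sigma\Big(\frac{\beta\rho}b\Big)^q .$$
Then $\gamma\Lambda\theta=5W$ and $\sigma(5/\gamma)^{(d-1)/2}=W$. It suffices to show that $\mathbb E\|Z(u)\|\le\sigma+18W$. If $\gamma\ge1$, comparison with $Z(e)$ gives $\mathbb E\|Z(u)\|\le\sigma+\Lambda\theta\le\sigma+5W$.

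Assume $\gamma<1$. Partition the unit sphere into the sets
$$S_0=\{\|v-e\|\le\theta\},\qquad S_i=\{2^{i-1}\theta<\|v-e\|\le2^i\theta\}\quad(i\ge1).$$
Lemma A.1 gives $\mathbb P(u\in S_i)\le4^{1-i}$ for $i\ge1$, so $\sum_{i\ge0}\mathbb P(u\in S_i)^{1/2}\le3$.

Choose a maximal $\gamma2^i\theta$-separated subset $\mathcal N_i$ of $S_i$. The open geodesic balls of radius $\gamma2^i\theta/2$ about its points are disjoint. They lie in the geodesic ball of radius $(\pi+1)2^i\theta/2$ about $e$. On the unit sphere, multiplying the radius of a geodesic ball by $\lambda\ge1$ multiplies its measure by at most $\lambda^{d-1}$ (the Bishop–Gromov inequality). Therefore $|\mathcal N_i|\le(5/\gamma)^{d-1}$.

If $u\in S_i$, let $\hat u$ be a nearest point of $\mathcal N_i$. If $u=0$, let $\hat u=0$. Then $\|u-\hat u\|\le\gamma(\theta+2\|u-e\|)$, so
$$\mathbb E\|Z(u)-Z(\hat u)\|\le3\gamma\Lambda\theta=15W .$$
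The nets are deterministic, so the variance bound applies at each net point. Using Cauchy–Schwarz twice,
$$\mathbb E\|Z(\hat u)\|\le\sigma+\sigma\sum_i\sum_{v\in\mathcal N_i}\mathbb P(\hat u=v)^{1/2}\le\sigma+\sigma\sum_i\big(|\mathcal N_i|\,\mathbb P(u\in S_i)\big)^{1/2}\le\sigma+3W .$$
Adding the last two bounds proves the lemma. ∎

**Lemma A.4 (Lyapunov function).** Let $b_0>0$ satisfy $b_0^2\ge48\mu\Phi$, and suppose that
$$\|\varepsilon\|\le\frac{b_0+\mu\rho}{16}\quad\text{at every }x\text{ with }b\ge b_0. \tag{3}$$
Put $F_0=b_0^2/(2\mu)$. Then there is an $11\kappa$-smooth function $V$ such that, everywhere,
$$0\le V\le\frac{3F}\mu,\qquad\mu\|x-x^*\|^2\le4\mu V+8F_0,\qquad\langle G,\nabla V\rangle\ge\frac F2-3F_0 .$$

*Proof.* Let $p$ be the projection of $x$ onto $\{F\le2F_0\}$, and let $\delta=\|x-p\|$. The function $\delta^2/2$ is $1$-smooth, has gradient $x-p$, and is at most $F/\mu$. Also define
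$$\psi(t)=\int_0^t\min\{1,[\tau/F_0-1]_+\}\,d\tau .$$
Then $[t-2F_0]_+\le\psi(t)\le t$. The function $\psi(F)$ is $5\beta$-smooth. Indeed, $0\le\psi'\le1$, and $\psi'$ is $1/F_0$-Lipschitz and varies only where $F\le2F_0$, a region on which $\|\nabla f\|^2\le4\beta F_0$.

Choose $V$ according to which term attains the minimum in $\Phi$:
$$V=\begin{cases}\delta^2/2,&\text{Case A: }\Phi=\beta\rho^2,\\ \delta^2/2+\frac{2\rho}{b_0}\psi(F),&\text{Case B: }\Phi=\sqrt\kappa\rho\sigma,\\ \psi(F)/\mu,&\text{Case C: }\Phi=\kappa\sigma^2/\mu.\end{cases}$$
In Cases A and B we have $\Phi\ge\mu\rho^2$, so $b_0\ge\mu\rho$. In Case B this uses $\sqrt\kappa\rho\sigma\le\kappa\sigma^2/\mu$. The smoothness bound and the bound $V\le3F/\mu$ follow in all cases.

The distance bound follows from $\|x-x^*\|^2\le2\delta^2+8F_0/\mu$ in Cases A and B. In Case C it follows from $\mu\|x-x^*\|^2\le2F\le2\mu V+4F_0$.

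It remains to prove the drift bound. If $F\le F_0$, then $\nabla V=0$ and the bound is immediate. Assume $F>F_0$, so that $b\ge b_0$.

In Cases A and B, (3) gives $\|\varepsilon\|\le b_0/8$, and hence $\|\varepsilon\|\delta\le\frac14\sqrt{F_0F}\le F/4$. We obtain
$$\langle G,x-p\rangle\ge F/2-2F_0-\psi'(F)A. \tag{4}$$
For $F>2F_0$, this follows from Lemma A.2(1) and $\psi'(F)=1$. For $F\le2F_0$, the left side is zero and the right side is negative.

**Case A.** Here $A\le\beta\rho^2\le F_0$, so (4) suffices.

**Case B.** By Lemma A.2(2) and $\|\varepsilon\|\le b$,
$$\frac{2\rho}{b_0}\langle G,\nabla f\rangle\ge\frac{2\rho b}{b_0}\Big(\frac A{2\rho}-\frac{2\beta\rho\sigma^2}{b^2}\Big)\ge A-\frac{4\mu\Phi^2}{b_0^2}\ge A-F_0,$$
where we used $\beta\rho^2\sigma^2=\mu\Phi^2$. Multiply by $\psi'(F)$ and add (4). The terms containing $A$ cancel, which gives the claim.

**Case C.** Here $b^2\ge48\kappa\sigma^2$. Parts 2 and 3 of Lemma A.2, together with (3), give
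$$\langle G,e\rangle\ge b+\frac{\mu\rho}8-\frac{3\beta\rho\sigma^2}{b^2}-\frac{b_0+\mu\rho}{16}\ge\frac b2 .$$
Thus $\langle G,\nabla V\rangle\ge\psi'(F)b^2/(2\mu)\ge\psi'(F)F\ge F-2F_0$. ∎

### A.2 Convergence for Strongly Convex Functions (Proofs of Theorems 3.1 and 3.3)

**Choice of $b_0$.** In S1 and S2, take $b_0^2=48\mu\Phi$. Condition (3) holds because $\varepsilon=0$, and $F_0=O(\Phi)$.

In S3, define
$$b_*=\sqrt{\mu\Phi},\qquad b_d=\sqrt{\mu\Psi_d}=\beta\rho\min\{1,s^{1/(1+q)},(\kappa s)^{1/q}\}.$$
Take $b_0=C_0\max\{b_*,b_d\}$ for a large absolute constant $C_0$, so that $F_0=O(\Phi+\Psi_d)$. We verify (3).

If $s\ge1$, then $b_d=\beta\rho$, and the bound $\|\varepsilon\|\le2\beta\rho$ suffices. If $s<1$, the definition of $b_d$ gives
$$\sigma(\beta\rho/b_d)^q=\max\{b_d,\mu\rho\}.$$
Moreover, $\sigma\le b_d$ when $\kappa s\ge1$, and $\sigma\le b_*$ when $\kappa s\le1$. For $b\ge b_0$, Lemma A.3 and $q\ge1/3$ therefore give
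$$\|\varepsilon\|\le b_0/C_0+72C_0^{-1/3}(b_0+\mu\rho).$$
This implies (3) when $C_0$ is large enough.

**Recursion.** Let $V_t=\mathbb EV(x_t)$. By Lemmas A.1 and A.4 and the bound $b^2\le2\beta F$,
$$V_{t+1}\le V_t-\eta\Big(\frac{\mathbb EF(x_t)}2-3F_0\Big)+\frac{33\kappa\eta^2}2\big(2\beta\,\mathbb EF(x_t)+\Gamma^2\big).$$
Since $\eta\le1/(132\kappa\beta)$, this implies
$$V_{t+1}\le V_t-\frac\eta4\mathbb EF(x_t)+\eta E_0,\qquad E_0=3F_0+17\eta\kappa\Gamma^2. \tag{5}$$
Using $F\ge\mu V/3$ and iterating gives
$$\mu V_T\le3e^{-\eta\mu T/12}\Delta+12E_0 .$$
The distance bound now follows from Lemma A.4. Finally, summing (5) over $T\le t<2T$ and using $\eta\mu T\ge1$ gives
$$\frac1T\sum_{t=T}^{2T-1}\mathbb EF(x_t)\le4\mu V_T+4E_0 .$$
This proves both theorems. ∎

### A.3 Convergence for Convex Functions (Upper Bounds in Theorem 4.1)

Lemmas A.1 and A.2(1) do not use strong convexity. In S1 and S2, they show that the next iterate $x'$ satisfies
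$$\tfrac12\mathbb E\|x'-x^*\|^2\le\tfrac12\|x-x^*\|^2-\eta(F-\beta\rho^2)+\tfrac32\eta^2(2\beta F+\Gamma^2).$$
Using $3\eta\beta\le1/2$ and summing over iterations proves the upper bound in part 1.

In every setting, smoothness gives
$$\|G(x)-\nabla f(x+\rho e)\|\le\beta\rho\,\mathbb E\|u-e\|\le2\beta\rho\min\{1,\sigma/b\}.$$
Convexity gives $\langle\nabla f(x+\rho e),e\rangle\ge b$. Consequently,
$$\langle G,\nabla f\rangle\ge b^2-2\beta\rho\min\{b,\sigma\}\ge b^2/2-2\beta\rho\min\{\beta\rho,\sigma\},$$
which also holds when $b=0$. Substitute this into
$$\mathbb EF(x')\le F(x)-\eta\langle G,\nabla f\rangle+\tfrac32\beta\eta^2(b^2+\Gamma^2)$$
and sum over iterations to obtain the upper bound in part 2. ∎

## B Proofs for Non-Convergence of Stochastic SAM

### B.1 Non-Convergence of $n$-SAM (Proof of Theorem 3.2)

We use one instance for large $\kappa$ and another for small $\kappa$. Both have $x^*=0$ and additive gradient noise, so $G(x)=\mathbb E\nabla f(y)$ for both versions of SAM. Each unused coordinate contributes $\frac\mu2x_j^2$ to $f$ and remains zero along the trajectory.

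Let $z$ be the first coordinate. In both instances, $\partial_zf=\mu(z-H)$ for a function $H\ge0$. Therefore
$$-G_z(x)=\mu(\mathbb EY-z),\qquad Y:=H(y)-\rho u_z\ge-\rho. \tag{6}$$
We first prove that, on the subspace containing the iterates,
$$\mathbb EY\ge2r+\rho/2\qquad\text{whenever }z\le r. \tag{7}$$

**Case A: $\kappa\ge56^2$.** Use (1), so that $K\ge28$ and
$$H=[Kw-z]_++[-Kw-z]_+ .$$
The gradient of $f$ is continuous and piecewise linear. Wherever the Hessian exists, it lies between $\mu I$ and $\operatorname{diag}(3\mu,\mu+\beta/2)\preceq\beta I$. Hence $f$ is $\mu$-strongly convex and $\beta$-smooth.

Let $\xi$ be symmetric, with $\mathbb E\xi^2\le\sigma^2$ and $\mathbb P(\xi\ge\sigma/2)\ge1/4$. Both $\mathcal N(0,\sigma^2)$ and the uniform distribution on $\{\pm\sigma\}$ qualify.

Fix a point with $z\le r$. By symmetry we may assume $w\ge0$, which implies $\partial_wf\ge0$. Put $P=Kw-z\ge-r$. The first hinge gives
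$$Y\ge P+K\rho u_w-2\rho u_z. \tag{8}$$

*Case A-1: $|\partial_zf|\le24\mu r$.* On the event $\xi\ge\sigma/2$, we have $u_w\ge\sigma/(\sigma+48\mu r)$. The definition of $r$ gives
$$r\le\frac{K\rho}{1000},\qquad\mu r^2\le\frac{K\rho\sigma}{2\cdot10^6},\qquad\mu r\le\frac{K\sigma}{1000}.$$
Together with $7\le K/4$, these imply
$$(9r+7\rho)(\sigma+48\mu r)\le(0.009+0.001+0.25+0.336)K\rho\sigma\le K\rho\sigma .$$
On this event, therefore, $K\rho u_w\ge9r+7\rho$, and (8) gives $Y+\rho\ge8r+6\rho$. Since $Y+\rho\ge0$ always, (7) follows.

*Case A-2: $|\partial_zf|>24\mu r$.* Since $\partial_zf\le\mu z\le\mu r$, we must have $H-z>24r$. Hence $u_z<0$, and $Y\ge0$ for every sample. Also $H-z\le3[P]_+$, so $P>8r$. On the event $\xi\ge\sigma/2$ we have $u_w>0$, and (8) gives
$$Y\ge8r+2\rho(u_w+|u_z|)\ge8r+2\rho .$$
Again (7) follows.

**Case B: $\kappa<56^2$.** Take $f=\frac\mu2z^2$ and $l=f+\xi z$, so that $H=0$. Let $\xi=-\sigma/2$ with probability $4/5$ and $\xi=2\sigma$ otherwise. This noise has mean zero and variance $\sigma^2$.

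Here $r\le0.028\min\{\rho,\sigma/\mu\}$. If $z\le r$, then $u_z=-1$ with probability at least $4/5$. Thus $\mathbb EY\ge3\rho/5\ge2r+\rho/2$, which proves (7).

**Moment bounds.** Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Comparing the update with a gradient step gives
$$\|x_{t+1}\|_{L^2}\le(1-\eta_t\mu)\|x_t\|_{L^2}+\eta_t(\beta\rho+\sigma).$$
By induction, $\|x_t\|_{L^2}\le R$. It follows that $\|\nabla l(y_t;\tilde\xi_t)\|_{L^2}\le\beta R+\beta\rho+\sigma\le2\beta R$.

**Proof of part 1.** Let $v=\mu(r+\rho/2)$. For $z\le r$, (6) and (7) give $-G_z\ge v$. For $z>r$, (6) gives $-G_z\ge-\mu(z+\rho)\ge-2vz^2/r^2$. In both cases,
$$-G_z(x)\ge v\Big(1-\frac{3z^2}{r^2}\Big)\ge v\Big(1-\frac{6F(x)}{\mu r^2}\Big).$$
Summing the expected increments of $z_t$ over $I$ yields
$$2R\ge v\Big(S-\frac6{\mu r^2}\sum_{t\in I}\eta_t\,\mathbb EF(x_t)\Big).$$
Rearranging and using $v\ge\mu r$ proves part 1.

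**Proof of part 2.** Let $Q_t=\mathbb E[r-z_t]_+^2$. The function $[r-z]_+^2$ is $2$-smooth, and $-G_z\ge\mu(r-z)$ for $z\le r$. Hence
$$Q_{t+1}\le(1-\eta_t\mu)Q_t+4\beta^2R^2\eta_t^2 .$$
If $\eta_t\le\eta$ for all $t\ge t_0$, induction gives
$$Q_T\le Q_{t_0}\exp\Big(-\mu\sum_{t=t_0}^{T-1}\eta_t\Big)+\frac{4\beta^2R^2\eta}\mu .$$
Under either step size assumption, it follows that $Q_T\to0$ and $\frac1T\sum_{t<T}\sqrt{Q_t}\to0$. Since $\mathbb Ez_t\ge r-\sqrt{Q_t}$, Jensen's inequality proves the claim for both the last iterate and the average. ∎

### B.2 Non-Convergence of $m$-SAM (Proof of Theorem 3.4)

Rescaling the variable and the loss, we may assume $\beta=\rho=1$. As functions of the noise level, the quantities of Appendix A.2 become
$$b_*(\sigma)=\min\{\mu^{1/2},\mu^{1/4}\sigma^{1/2},\mu^{-1/2}\sigma\},\qquad b_d(\sigma)=\min\{1,\sigma^{1/(1+q)},(\sigma/\mu)^{1/q}\}.$$

**Step 1: bump functions.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. For $p\in\mathbb R^d$ and $a>0$, put
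$$B_{p,a}(x)=\langle p,x\rangle\,\chi(\|x\|^2/a^2).$$
This function vanishes for $\|x\|\ge a$ and has gradient $p$ for $\|x\|\le a/2$. By the product rule, there is an absolute constant $M\ge1$, independent of $d$, such that
$$\|\nabla B_{p,a}\|\le M\|p\|,\qquad\|\nabla^2B_{p,a}\|_{\rm op}\le M\|p\|/a .$$

**Step 2: parameters.** Set
$$c=\frac1{16(12M)^3},\quad C=c^{-26},\quad\nu=c^4\min\{\sigma,1\},\quad b=c\,b_d(\nu),\quad a=12M\max\{b,\mu\}.$$
The exponents in $b_d$ are at most $3$, and $b_d(\sigma)=b_d(\min\{\sigma,1\})$. Hence $b\ge c^{13}b_d(\sigma)$.

We claim that $\Psi_d\ge C\Phi$ implies $\mu\le1/2$ and $b\ge\nu$.

- If $\mu>1/2$, then $b_d(\sigma)\le2\min\{1,\sigma\}\le\sqrt8\,b_*(\sigma)$, which contradicts the hypothesis.
- If $\nu\ge\mu$, then $b=c\nu^{1/(1+q)}\ge c\nu^{3/4}\ge\nu$.
- If $\nu<\mu$ and $b<\nu$, then $b_*(\sigma)\ge b_*(\nu)\ge\nu>c^{13}b_d(\sigma)$, which again contradicts the hypothesis.

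By definition, $b_d(\nu)^q\max\{b_d(\nu),\mu\}=\nu$. Since $q\ge1/3$,
$$a(16b)^q\le12M(16c)^q\nu\le\nu .$$
Raising this to the power $d+1$ and rearranging gives
$$\Big(\frac\nu{16ab}\Big)^{d-1}\ge\Big(\frac a\nu\Big)^2\ge144. \tag{9}$$

**Step 3: perturbed points.** Fix a unit vector $e$ and let $\bar x=(b/\mu)e$. Choose a maximal $4a$-separated subset of the ball of radius $\nu/(4b)$ in $e^\perp$. Balls of radius $4a$ about its points cover that ball. Comparing volumes and using (9), its cardinality satisfies
$$N\ge(a/\nu)^2\ge144 .$$
In particular it has at least two points, so $4a\le\nu/(2b)\le1/2$.

Subtract the mean of the set to obtain points $t_1,\dots,t_N\in e^\perp$ with
$$\sum_it_i=0,\qquad\|t_i\|\le\frac\nu{2b}\le\frac12,\qquad\|t_i-t_j\|\ge4a\quad(i\ne j).$$
Define
$$v_i=bt_i,\qquad u_i=\frac{e+t_i}{\|e+t_i\|},\qquad y_i=\bar x+u_i .$$
The parallelogram spanned by $e+t_i$ and $e+t_j$ has area at least $\|t_i-t_j\|$ and at most $2\sin\angle(u_i,u_j)$. Therefore $\|u_i-u_j\|\ge\sin\angle(u_i,u_j)\ge2a$. The open balls of radius $a$ about the points $y_i$ are thus disjoint, and each is at distance at least $7/8$ from $\bar x$.

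**Step 4: components.** Let $p_i=\mu y_i+v_i$, so that $\|p_i\|\le2b+\mu\le a/(4M)$. Define
$$B_i(x)=-\frac N{N-1}B_{p_i,a}(x-y_i),\qquad l_i(x)=\frac\mu2\|x\|^2+\langle v_i,x\rangle+B_i(x)-\frac1N\sum_jB_j(x),$$
and sample $i$ uniformly. The mean of the components is $f(x)=\frac\mu2\|x\|^2$.

Step 1 gives $\|\nabla B_i\|\le a/2$ and $\|\nabla^2B_i\|_{\rm op}\le1/2$. At any point, at most one bump has a nonzero gradient or Hessian. Hence $\|\nabla^2l_i\|_{\rm op}\le\mu+1/2\le1$. For the same reason, every $x$ satisfies
$$\frac1N\sum_i\|\nabla l_i(x)-\nabla f(x)\|^2\le2\Big(\frac\nu2\Big)^2+\frac2N\Big(\frac a2\Big)^2\le\nu^2\le\sigma^2 .$$
This is therefore an instance of S3. Moreover, $F(\bar x)=b^2/(2\mu)\ge c^{26}\Psi_d/2$.

**Step 5: dynamics.** Near $\bar x$, we have $\nabla l_i(x)=\mu x+v_i$. At $\bar x$ this equals $b(e+t_i)$, so the ascent step with sample $i$ lands at $y_i$. For $\|y-y_i\|\le a/2$,
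$$\nabla l_i(y)=\mu y+v_i-p_i=\mu(y-y_i).$$
This vanishes at $y_i$, which proves part 1.

By continuity, there is a closed ball $U$ centered at $\bar x$ on which no bump is active, each $\mu x+v_i$ is nonzero, and the ascent step with sample $i$ lands within $a/2$ of $y_i$. On $U$, the descent gradient for sample $i$ is the gradient of the virtual loss
$$J_i(x)=\frac\mu2\|x-y_i\|^2+\|\mu x+v_i\| .$$
Each $J_i$ is $\mu$-strongly convex and satisfies $\nabla J_i(\bar x)=0$. By compactness, there is a finite $L$ such that $\mu I\preceq\nabla^2J_i\preceq LI$ on $U$ for all $i$. For $x\in U$ and $\eta\le\bar\eta:=1/L$, it follows that
$$\|x-\eta\nabla J_i(x)-\bar x\|\le(1-\eta\mu)\|x-\bar x\| .$$
Thus $U$ is invariant, and part 2 follows by induction. ∎

### B.3 Non-Convergence for Convex Functions (Lower Bounds in Theorem 4.1)

The convex class contains the strongly convex class for every $\kappa\ge1$, so we may choose $\kappa$ in Corollary 3.5.

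For part 1, take $\kappa=\max\{1,s^{-2}\}$. Then $\Phi=\beta\rho^2$.

For part 2, we use $\|\nabla f\|^2\ge2\mu F$. In S3, take $\kappa=\max\{1,s^{-1}\}$, which gives
$$\mu\Psi_d=\beta^2\rho^2\min\{1,s\}^{1+1/d}.$$
This is $\Omega(\beta\rho\min\{\beta\rho,\sigma\})$ when $d\ge2+[\log(1/s)]_+$. In S1 and S2, take $\kappa=\max\{1,s^{-2/3}\}$, which gives $\mu\Phi=\beta^2\rho^2\min\{1,s\}^{4/3}$. ∎
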